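# Reproducible Exact Identifiability by Mixing Features of Neighbouring Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

Tri-factor contrastive learning (triCL) orders its $k$ features by importance and identifies them up to sign. A final step chooses the signs. We ask what this step costs when two runs agree only approximately, with mean squared error $\varepsilon^2$ per feature up to signs. Every way of choosing signs can inflate this error to order $\varepsilon$. We show that it is better to rotate features into one another, even though the ambiguity consists only of signs. If a feature may be mixed with those at most $b\ge7$ places away in the importance order, the optimal error is
$$\Theta\big(\varepsilon^{4/3}b^{-1/3}+\varepsilon^2\log(1/\varepsilon)+\varepsilon/\sqrt k\big).$$
Rotating disjoint adjacent pairs already gives the exponent $4/3$, up to a logarithm. The upper bounds come from explicit post-processing rules. The lower bounds hold for all rules, on exact triCL optima, and under independent Gaussian perturbations.

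## 1 Introduction

Identifiability is valued because it promises that separate training runs return the same features. Standard contrastive learning keeps this promise only up to a linear map [2, 3]. Zhang, Wang and Wang [1] insert a learnable diagonal importance matrix into the similarity. Their method, triCL, orders the features and leaves one sign per feature undetermined. They fix each sign using a random anchor sample and obtain exact identifiability.

However, real runs never agree exactly. Suppose that two runs agree up to signs with root mean squared error $\varepsilon$. Any convention for choosing signs has a decision boundary, and the runs can fall on opposite sides of it for a fraction of about $\varepsilon$ of the features. The mean squared error then grows from $\varepsilon^2$ to $\varepsilon$, so the convention causes most of the final disagreement.

The importance order suggests a way out. Its main downstream use is to select the top features, and this use survives if features of nearly equal rank are mixed. In this paper, we ask: **how much reproducibility is gained by blurring the importance order by $b$ places?** Our contributions are as follows.

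- We give a linear-time rule that rotates only disjoint adjacent pairs of features. It is exactly identifiable and has error $O(\varepsilon^{4/3}\log^{1/3}(1/\varepsilon)+\varepsilon/\sqrt k)$, whereas every choice of signs has error $\Omega(\varepsilon)$.
- For all $b\ge7$, we determine the optimal error up to absolute constants, jointly in $\varepsilon$, $b$ and $k$. For $1\le b\le6$, our bounds differ by at most a factor $O(\log^{1/3}(1/\varepsilon))$.
- We prove that the error $O(\varepsilon^2)$ is unattainable. A factor $\log(1/\varepsilon)$ is lost even with arbitrary rotations, shared randomness and arbitrarily many features.

## 2 Related Work

**Identifiability and Canonicalization.** Nelson et al. [4] prove approximate identifiability up to signed permutations, and leave the signs unresolved. Ma et al. [5, 6] design sign and basis conventions for eigenvectors. Dym, Lawrence and Siegel [7] show that continuous canonicalization is impossible for several group actions. A canonicalization returns a point in the orbit of its input, which here means $b=0$. Our gain comes from leaving the orbit. Distributed PCA avoids the loss by aligning each solution with a nearby reference solution [8, 9]. Exact identifiability has no such reference.

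**Sources of the Techniques.** The case $b=0$ is essentially known: it combines hyperplane rounding [10] with the subdivision argument of Kindler and O'Donnell [11]. The principle that $r$ parity constraints can be handled at $\sqrt r$ times the cost of one appears in Raz's analysis of the odd cycle game [12]. Moving signs along a chain resembles the Eilenberg swindle, and our cut argument is inspired by Kitaev's flow of a banded unitary [13]. The logarithm is analogous to the energy of a Ginzburg–Landau vortex [14]. Its proof adapts the Gagliardo–Nirenberg inequality [15] to matrices. To our knowledge, the bandwidth trade-off and the logarithmic lower bound are new.

## 3 Preliminary

**Tri-factor Contrastive Learning.** Let $\mathcal A(x|\bar x)$ be the distribution of augmentations of a natural sample $\bar x$, supported on $N$ points. Put $A_{xx'}=\mathbb E_{\bar x}\mathcal A(x|\bar x)\mathcal A(x'|\bar x)$ and $\bar A=D^{-1/2}AD^{-1/2}$, where $D$ is the degree matrix. Represent an encoder by $F=(f_1,\dots,f_k)\in\mathbb R^{N\times k}$, whose row $x$ is $\sqrt{D_{xx}}$ times the feature vector of $x$. Up to a constant, the triCL loss is
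$$\|\bar A-FSF^\top\|^2+\|F^\top F-I\|^2,$$
where $S$ is diagonal, nonnegative and decreasing. When the top $k$ eigenvalues of $\bar A$ are positive and simple, the optimal $S$ lists them and the optimal $F$ lists their unit eigenvectors, with arbitrary signs [1, Theorem 4.5].

**Notation.** A *frame* is a matrix $F$ with $F^\top F=I$. The letter $\Lambda$ denotes a diagonal sign matrix, and $\Lambda_a=I-2e_ae_a^\top$. Unmarked matrix norms are Frobenius norms. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Throughout, $k\ge2$, $N\ge2k-1$ and $0<\varepsilon\le1/2$.

## 4 Reproducible Exact Identifiability with Banded Mixing

Section 4.1 defines the cost of exact identifiability. Section 4.2 gives two rules that reduce it.

### 4.1 Reproducibility of Identification Rules

A post-processing step that preserves decorrelation and the feature span must multiply $F$ by an orthogonal matrix. This leads to the following definition.

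**Definition 4.1 (Identification rule).** A *rule* is a measurable map $\Phi_\omega(F)=FR_\omega(F)$ on frames, with a random seed $\omega$ and $R_\omega(F)\in O(k)$, such that
$$\Phi_\omega(F\Lambda)=\Phi_\omega(F)\qquad\text{for all }\omega,F,\Lambda.$$
It has *bandwidth* $b$ if $R_\omega(F)_{ac}=0$ whenever $|a-c|>b$.

Once its seed is published, every rule makes triCL exactly identifiable. The anchor rule of [1] has bandwidth $0$, and its seed consists of the anchors.

**Definition 4.2 (Reproducibility error).** Let $d(F,F')=k^{-1/2}\min_\Lambda\|F-F'\Lambda\|$. Define
$$\rho_b(\varepsilon)=\inf_{\Phi\text{ of bandwidth }b}\ \sup_{d(F,F')\le\varepsilon}\ \frac1k\,\mathbb E_\omega\|\Phi_\omega(F)-\Phi_\omega(F')\|^2 .$$

### 4.2 Identification by Mixing Neighbouring Features

One feature cannot change sign continuously, but two can, through a rotation by $\pi$. A sign change can therefore be passed along a chain of features, and only the end of the chain needs a discontinuous decision.

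**Tags.** The seed contains independent standard Gaussian matrices $G_a\in\mathbb R^{N\times4}$. Regard $u_a=G_a^\top f_a/|G_a^\top f_a|$ as a unit quaternion. For an interval $J$ of ranks, define the *tag* $y_J=\prod_{a\in J}u_a$, with the factors in increasing order. Negating any one feature in $J$ negates $y_J$.

**The Pair Rule.** Split the ranks into consecutive groups of size $r$. A shorter last group uses its own size in place of $r$. Number the features within a group $1,\dots,r$. Let $\alpha_a,\gamma_a$ be the first two coordinates of $y_{[1,a]}$, and let $\alpha_0=1$. Put $\kappa_0=\kappa_r=0$ and
$$\kappa_a=\operatorname{sgn}(\gamma_a)\big(\min\{|\alpha_{a-1}|,|\alpha_{a+1}|,|\gamma_a|\}-|\alpha_a|\big)_+\qquad(0<a<r).$$
Let $(p_a,q_a)$ be the unit vector in the direction $(\alpha_a,\kappa_a)$. The outputs are
$$\phi_a=p_{a-1}p_af_a+q_ap_{a+1}f_{a+1}-q_{a-1}p_{a-2}f_{a-1},\tag{1}$$
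where terms containing $q_0$ or $q_r$ are omitted. The cost is $O(Nk)$ operations.

**The Block Rule.** Split the ranks into blocks of size $w\ge4$, and the blocks into groups of $m$. The last block and the last group may be shorter, and a shorter group uses its own value of $m$. Process a group with blocks $B_1,\dots,B_m$ as follows.

1. Let $F_j$ hold the features in $B_j$. Take a fresh standard Gaussian $G\in\mathbb R^{N\times(|B_j|-1)}$ from the seed. Apply Gram–Schmidt to the columns of $F_j^\top G$ and complete the result to $Q_j\in SO(|B_j|)$. Replace $F_j$ by $F_jQ_j$. Call its last column $h_j$ and, for $j<m$, its first three columns $V_j$.
2. Write $y_j=y_{B_1\cup\dots\cup B_j}$, $\alpha_j=\operatorname{Re}y_j$, $\beta_j=\operatorname{Re}y_{B_j}$ and $v_j=\operatorname{Im}y_j/|\operatorname{Im}y_j|$. Set $c_j=V_jv_j$ for $j<m$, and $g_1=h_1$. For $j\ge2$, let $(p_j,q_j)$ be the unit vector in the direction $(\beta_j,\alpha_{j-1}/\sqrt m)$, and set
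$$o_j=p_jh_j+q_jc_{j-1},\qquad g_j=-q_jh_j+p_jc_{j-1}.$$
3. For $j<m$, replace $V_j$ by $V_j+(g_j-c_j)v_j^\top$ and $h_j$ by $o_{j+1}$. Replace $h_m$ by $\operatorname{sgn}(\alpha_m)g_m$.

In either rule, a normalization or the final sign may be undefined. In that case we only make the first nonzero entry of each column of $F$ positive. This event is invariant under sign changes and has probability zero for each $F$.

**Theorem 4.3.** *The pair rule is a rule of bandwidth $1$, or $0$ when $r=1$. The block rule is a rule of bandwidth $2w-1$. With suitable parameters, they give $\rho_0(\varepsilon)\lesssim\varepsilon$,*
$$\rho_1(\varepsilon)\lesssim\varepsilon^{4/3}\log^{1/3}(1/\varepsilon)+\frac{\varepsilon}{\sqrt k},$$
*and, for $b\ge7$,*
$$\rho_b(\varepsilon)\lesssim\Psi_b(\varepsilon):=\frac{\varepsilon^{4/3}}{b^{1/3}}+\varepsilon^2\log\frac1\varepsilon+\frac{\varepsilon}{\sqrt k}.$$

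The exponent $4/3$ balances two costs per feature. Carrying signs through a group of $r$ features costs $r\varepsilon^2/b$, and the decision at its end costs $\varepsilon/\sqrt r$.

## 5 Theoretical Properties of Banded Mixing

Section 5.1 gives the lower bounds. Section 5.2 treats downstream use and other frameworks.

### 5.1 Optimality

For $\theta=(\theta_2,\dots,\theta_k)\in(\mathbb R/2\pi\mathbb Z)^{k-1}$, define a frame $F(\theta)$ with rows indexed by $x\in\mathbb Z_N$:
$$f_1(x)=N^{-1/2},\qquad f_a(x)=\sqrt{2/N}\cos\big(2\pi(a-1)x/N+\theta_a\big).$$

These frames are exact triCL optima. Fix $1=\sigma_1>\dots>\sigma_k>0$ with $2\sum_{a\ge2}\sqrt{\sigma_a}\le1$, and let $S=\operatorname{diag}(\sigma_a)$. Then $\mathcal A=FS^{1/2}F^\top$ is symmetric and stochastic. With uniform natural data, it gives $\bar A=\mathcal A^2=FSF^\top$. Here $S$ is constant and the graph is determined by $F$ up to signs, so access to either would not help a rule.

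**Theorem 5.1.** *Let $\theta$ be uniform and let $Z$ be an independent standard Gaussian vector. Every rule of bandwidth $b$ satisfies*
$$\frac1k\,\mathbb E\big\|\Phi(F(\theta+\varepsilon Z))-\Phi(F(\theta))\big\|^2\gtrsim\begin{cases}\varepsilon,&b=0,\\ \Psi_b(\varepsilon),&b\ge1.\end{cases}$$
*The same lower bounds hold for $\rho_b(\varepsilon)$.*

**Corollary 5.2.** *We have $\rho_0(\varepsilon)\asymp\varepsilon$, and $\rho_b(\varepsilon)\asymp\Psi_b(\varepsilon)$ for all $b\ge7$. Without a bandwidth restriction, the optimal error is of order $\varepsilon^2\log(1/\varepsilon)+\varepsilon/\sqrt k$.*

The term $\varepsilon/\sqrt k$ is absorbed when $k\ge(b/\varepsilon)^{2/3}$. For fixed $k$ and $\varepsilon\to0$, it dominates. In that regime the pair rule improves on every choice of signs by a factor of order $\sqrt k$, and is optimal up to constants among all rules.

### 5.2 Downstream Use and Extensions

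**Feature Selection.** Both $R$ and $R^{-1}=R^\top$ have bandwidth $b$, so for every $m$,
$$\operatorname{span}(f_1,\dots,f_{m-b})\subseteq\operatorname{span}(\phi_1,\dots,\phi_m)\subseteq\operatorname{span}(f_1,\dots,f_{m+b}),$$
with indices truncated to $[k]$. The best linear probe on the top $m+b$ outputs is thus at least as good as the best on the top $m$ triCL features. Similarities are preserved exactly, since $FSF^\top=\Phi(R^\top SR)\Phi^\top$. The price is that the importance matrix $R^\top SR$ is banded instead of diagonal.

**Extension to the Multi-modal Domain.** The two encoders of triCLIP [1] share their sign ambiguity. Applying a rule to the stacked frame $2^{-1/2}(F_A^\top,F_B^\top)^\top$ gives the same upper bounds. Taking $F_A=F_B$ gives the same lower bounds.

**Extension to Two-factor Methods.** Whitened spectral contrastive features are determined up to $O(k)$. Any choice of orthonormal basis that removes this ambiguity is also a rule in our sense. It therefore incurs error $\Omega(\varepsilon^2\log(1/\varepsilon)+\varepsilon/\sqrt k)$ on runs that are $\varepsilon$-close up to rotation.

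## 6 Conclusion

Passing from sign identifiability to exact identifiability loses reproducibility. A small blur of the importance order reduces the loss, and we have determined by how much. The constants are not optimized and we report no experiments. Removing the factor $\log^{1/3}(1/\varepsilon)$ for $1\le b\le6$, or showing that it is needed, remains open.

## A Proofs

### A.1 Proof of Theorem 4.3

Fix frames $F,F'$ with $\|F-F'\|^2\le k\varepsilon^2$. This suffices once sign invariance has been checked. Primes mark quantities computed from $F'$, and $\delta_J^2=\sum_{a\in J}|f_a-f'_a|^2$.

Join the two frames by
$$F_\tau=\frac12\begin{pmatrix}F+F'+(F-F')\cos\tau\\ (F-F')\sin\tau\end{pmatrix}\in\mathbb R^{2N\times k},\qquad0\le\tau\le\pi.$$
Expanding shows that $F_\tau^\top F_\tau=I$. Column $a$ has speed $|f_a-f'_a|/2$. Extend the Gaussian matrices in the seed to $2N$ rows, which changes nothing at the endpoints. Dots denote derivatives in $\tau$.

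**Lemma A.1.** *At each time, the $u_a$ are independent and uniform on $S^3$, and $\mathbb E[|\dot y_J|^2\mid u_1,\dots,u_k]\le\delta_J^2$. Moreover,*
$$\Pr(\operatorname{sgn}\operatorname{Re}y_J\ne\operatorname{sgn}\operatorname{Re}y'_J)\lesssim\delta_J.\tag{2}$$

*Proof.* Let $z_a=G_a^\top f_a$. Since $\dot f_a\perp f_a$, the vector $\dot z_a$ is centered Gaussian and independent of $z_a$. Given all the $u$'s, the $\dot u_a$ are therefore independent and centered, with second moments $3|\dot f_a|^2\,\mathbb E|z_a|^{-2}=\frac32|\dot f_a|^2$. Also $\mathbb E\int|\dot z_a|/|z_a|\,d\tau<\infty$, so almost surely $z_a$ never vanishes.

Apply the product rule to $y_J$. Multiplication by a unit quaternion is an isometry, and the cross terms have mean zero. The conditional second moment is thus $\frac38\delta_J^2$.

The variable $\alpha=\operatorname{Re}y_J$ has the bounded density $\frac2\pi\sqrt{1-\alpha^2}$. Let $\psi_\lambda(\alpha)$ be $\alpha/\lambda$ clipped to $[-1,1]$. Then
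$$\mathbb E|\psi_\lambda(\alpha)-\psi_\lambda(\alpha')|\le\lambda^{-1}\int_0^\pi\mathbb E\big[|\dot\alpha|\mathbf 1_{|\alpha|\le\lambda}\big]d\tau\lesssim\delta_J.$$
Letting $\lambda\to0$ gives (2). ∎

Now let $\zeta$ be a vector-valued Lipschitz function of the tags. Suppose its speed is bounded by a variable whose conditional second moment, given the $u$'s, is at most $\sigma^2$. The distance between the endpoints of $\zeta/|\zeta|$ is at most $\min\{2,\int|\dot\zeta|/|\zeta|\,d\tau\}$. (The integral is infinite if $\zeta$ reaches $0$.) Hölder's inequality gives
$$\mathbb E\left|\frac{\zeta}{|\zeta|}-\frac{\zeta'}{|\zeta'|}\right|^2\lesssim\sigma^s\,\mathbb E|\zeta|^{-s}\qquad(1\le s\le2).\tag{3}$$

**Validity of the Pair Rule.** Negating $f_i$ negates $(p_a,q_a)$ exactly for $a\ge i$, so each term of (1) is invariant. If $q_a\ne0$, then $|\alpha_a|<|\alpha_{a\pm1}|$, so $q_{a\pm1}=0$ and $|p_{a\pm1}|=1$. In this case $(\phi_a,\phi_{a+1})$ is a rotation of $(p_{a-1}f_a,\,p_{a+1}f_{a+1})$. These pairs are disjoint, and each remaining output is $\pm f_a$.

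**Error of the Pair Rule.** For $0<a<r$, the vector $\zeta_a=(\alpha_a,\kappa_a)$ is an $O(1)$-Lipschitz function of three tags, and
$$\sqrt2\,|\zeta_a|\ge\max\big\{|\alpha_a|,\ \min(|\alpha_{a-1}|,|\alpha_{a+1}|,|\gamma_a|)\big\}.$$
The prefix products $y_{[1,a]}$ are independent and uniform, and $(\alpha_a,\gamma_a)$ is uniform on the unit disc. Hence $\Pr(|\zeta_a|\le x)\lesssim x^2$, and $\mathbb E|\zeta_a|^{-s}\lesssim1/(2-s)$ for $1\le s<2$.

By (1)–(3), a group $J$ has expected squared error
$$\lesssim\delta_J^2+\frac{(r-1)\delta_J^s}{2-s}+\delta_J .$$
For $r=1$, summing over groups gives $\rho_0\lesssim\varepsilon$. In general, take $r\le k$, so that there are at most $2k/r$ groups. Put $L=\log(e/\varepsilon)$ and $s=2-1/L$. Hölder's inequality over the groups gives
$$\rho_1\lesssim\varepsilon^2+L(r\varepsilon^2)^{s/2}+\frac\varepsilon{\sqrt r}\lesssim Lr\varepsilon^2+\frac\varepsilon{\sqrt r}.$$
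Since $\varepsilon L\le1$, the choice $r=\min\{k,\lceil(\varepsilon L)^{-2/3}\rceil\}$ gives the stated bound.

We turn to the block rule, starting with its first step.

**Lemma A.2.** *For a block $B_j$ of size $n$, with $\delta=\delta_{B_j}$,*
$$\mathbb E\|F_jQ_j-F'_jQ'_j\|^2\lesssim\delta^2\log(2n)+\delta^{3/2}.$$

*Proof.* Assume $n\ge2$ and drop the block index. Write $\dot F=F\Omega+H$, with $\Omega$ skew, $F^\top H=0$ and $\|H\|\le\delta$. Let $Y=F^\top G$, with triangular Gram–Schmidt factor $T$. Then $\dot Y=-\Omega Y+H^\top G$, and $H^\top G$ is independent of $Y$.

Gram–Schmidt commutes with rotations. Differentiating it gives $\dot Q=-\Omega Q+QK$, where $K$ is skew and
$$K_{ij}=(HQe_i)^\top G\,T^{-1}e_j\qquad(i>j).$$
Thus $\frac d{d\tau}(FQ)=HQ+FQK$.

By the Bartlett decomposition [16], the entries of $T$ are independent, with $T_{jj}^2\sim\chi^2_{n-j+1}$ and standard Gaussians above the diagonal. By rotation invariance, $Q$ is uniform and independent of $T$. Therefore
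$$\mathbb E[K_{ij}^2\mid T]=\|H\|^2\,|T^{-1}e_j|^2/n.$$
Back substitution gives $|T^{-1}e_j|^2=U_j/T_{jj}^2$, where $U_j$ is independent of $T_{jj}$ and $\mathbb EU_j=1+\sum_{i<j}\mathbb E|T^{-1}e_i|^2$. For $j\le n-2$ we have $\mathbb ET_{jj}^{-2}=1/(n-j-1)$. Induction yields $\mathbb EU_j=(n-1)/(n-j)$ for $j\le n-1$. Hence
$$\sum_{j\le n-2}\sum_{i>j}\mathbb EK_{ij}^2\le\sum_{j\le n-2}\frac{\delta^2}{n-j-1}\lesssim\delta^2\log(2n),\qquad\mathbb E|K_{n,n-1}|^{3/2}\lesssim\delta^{3/2}.$$
The second bound uses Jensen's inequality and $\mathbb E(\chi_2^2)^{-3/4}<\infty$. Likewise $\mathbb E\|T^{-1}\|^{3/2}<\infty$. So $\log\det Y^\top Y$ has finite variation almost surely, and $Y$ has full rank along the whole path.

Split the total change of $FQ$ as $X_1+X_2$, where $X_2$ is the contribution of $K_{n,n-1}$ and $K_{n-1,n}$. Then $\mathbb E\|X_1\|^2\lesssim\delta^2\log(2n)$ and $\mathbb E\|X_2\|^{3/2}\lesssim\delta^{3/2}$. The matrix $X_2$ is supported on the last two columns, whose total change is at most $\sqrt8$. Thus $\|X_1+X_2\|\le2\|X_1\|+\min\{\sqrt8,\|X_2\|\}$, and the lemma follows. ∎

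**Validity of the Block Rule.** Negate one feature in $B_i$. Since $\det Q_i=1$, the only output of step 1 that changes is $h_i$, which is negated. The number $\beta_i$ is also negated, as are $\alpha_j,v_j,c_j$ for $j\ge i$. Hence each $o_j$ is invariant, and $g_j$ is negated exactly for $j\ge i$. All outputs of step 3 are therefore invariant.

Step 2 rotates mutually orthogonal planes. It turns the orthonormal family $\{h_j\}\cup\{c_j\}$ into the orthonormal family $\{g_j\}\cup\{o_j\}$, with the same span. The new $V_j$ sends $v_j$ to $g_j$ and is unchanged on $v_j^\perp$. So the output is an orthonormal basis of the original span. Outputs in block $j$ involve only blocks $j-1$, $j$ and $j+1$, which gives bandwidth $2w-1$.

**Error of the Block Rule.** Fix a group $J$, and write $\delta=\delta_J$ and $\delta_j=\delta_{B_j}$. Each output changed in step 3 is a fixed polynomial in boundedly many bounded quantities, and each quantity is used boundedly often. It suffices to add the following expected squared errors.

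- Step 1 contributes $\lesssim\delta^2\log w+\sum_j\delta_j^{3/2}\le\delta^2\log w+m^{1/4}\delta^{3/2}$.
- The vectors $v_j$ contribute $\lesssim m\delta^2$, by (3) with $s=2$ and $\mathbb E|\operatorname{Im}y_j|^{-2}=2$.
- The final sign contributes $\lesssim\delta$, by (2).
- The variables $\beta_j$ and $\alpha_{j-1}$ are independent with bounded densities. Integrating over $\beta_j$ first gives $\mathbb E(\beta_j^2+\alpha_{j-1}^2/m)^{-3/4}\lesssim m^{1/4}$. By (3) with $s=3/2$, the pairs $(p_j,q_j)$ contribute $\lesssim m^{1/4}\sum_j(\delta_j^2+\delta^2/m)^{3/4}\lesssim\sqrt m\,\delta^{3/2}$.

Since $\sqrt m\,\delta^{3/2}\le m\delta^2+\delta$, the total is $\lesssim(\log w+m)\delta^2+\delta$. There are at most $k/(mw)+1$ groups, so Cauchy–Schwarz gives
$$\rho_{2w-1}\lesssim(\log w+m)\varepsilon^2+\frac\varepsilon{\sqrt{mw}}+\frac\varepsilon{\sqrt k}.$$
Choose $w=\min\{\lfloor(b+1)/2\rfloor,\lceil\varepsilon^{-2}\rceil\}\ge4$ and $m=\lceil(w\varepsilon^2)^{-1/3}\rceil$. This gives $\rho_b\lesssim\Psi_b(\varepsilon)$. ∎

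### A.2 Proof of Theorem 5.1

Fix the seed and write $R(\theta)=R_\omega(F(\theta))$. Since $F(\theta+\pi e_a)=F(\theta)\Lambda_a$, sign invariance gives
$$R(\theta+\pi e_a)=\Lambda_aR(\theta)\qquad(2\le a\le k).\tag{4}$$
Define
$$\mathcal N(t)=\mathbb E\|R(\theta+\sqrt{2t}\,Z)-R(\theta)\|^2=2\sum_{\nu\in\mathbb Z^{k-1}}(1-e^{-t|\nu|^2})\|\hat R(\nu)\|^2,\tag{5}$$
and put $\mathcal N=\mathcal N(\varepsilon^2/2)$. We bound $\mathcal N$ from below and then return to $\Phi$.

Let $\xi$ be a random shift independent of $\theta$, with $\mathbb E\xi\xi^\top\preceq C\varepsilon^2I$ and $C\ge1$. Then
$$\mathbb E|e^{i\langle\nu,\xi\rangle}-1|^2\le\min\{4,C\varepsilon^2|\nu|^2\}\le8C(1-e^{-\varepsilon^2|\nu|^2/2}).$$
By Parseval's identity,
$$\mathbb E\|R(\theta+\xi)-R(\theta)\|^2\le4C\mathcal N.\tag{6}$$

**Step 1: The Logarithm.** Let $\|\cdot\|_2$ be the $L^2$ norm for the uniform probability measure on the torus, and let $\Delta$ be the Laplacian. The next lemma shows that $R$ is rough at every scale.

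**Lemma A.3.** *For $0<t\le1$, we have $\|R-e^{t\Delta}R\|_2^2\ge(k-1)t/83^2$.*

*Proof.* Put $M=e^{t\Delta}R$ and $\eta=\|R-M\|_2$. The function $M$ is smooth, satisfies (4), and has operator norm at most $1$. Write $M_a$ and $M_{ac}$ for its partial derivatives. Parseval's identity and $xe^{-x}\le1-e^{-x}$ give
$$\sum_{a,c}\|M_{ac}\|_2^2=\|\Delta M\|_2^2\le\eta^2/t^2.$$

*Derivative bounds.* Let $\Gamma=\sum_aM_a^\top M_a$, $\tilde\Gamma=\sum_aM_aM_a^\top$ and $g=\max\{\|\Gamma\|_2,\|\tilde\Gamma\|_2\}$. Integration by parts gives
$$\|\Gamma\|_2^2=-\int\operatorname{tr}(M^\top\Delta M\,\Gamma)-\sum_{a,c}\int\operatorname{tr}\big(M^\top M_a(M_{ac}^\top M_c+M_c^\top M_{ac})\big).$$
Pointwise, we have
$$\sum_{a,c}\|M_cM^\top M_a\|^2=\operatorname{tr}(\tilde\Gamma M\Gamma M^\top)\le\|\tilde\Gamma\|\|\Gamma\|,\qquad\sum_{a,c}\|M^\top M_aM_c^\top\|^2\le\|\Gamma\|^2.$$
Cauchy–Schwarz now gives $\|\Gamma\|_2^2\le3g\eta/t$. The same argument applies to $M^\top$, so $g\le3\eta/t$.

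Let $W=I-M^\top M$ and $\tilde W=I-MM^\top$. Both lie between $0$ and $I$. Both have $L^2$ norm at most $2\eta$, because $R$ is orthogonal. Their Laplacians have $L^2$ norm at most $2\|\Delta M\|_2+2g\le8\eta/t$. Integrating by parts,
$$\sum_a\|\partial_aW\|_2^2\le\frac{16\eta^2}t,\qquad\sum_a\|\partial_a\tilde W\|_2^2\le\frac{16\eta^2}t.\tag{7}$$
Also,
$$\sum_a\|\tilde WM_a\|_2^2=\int\operatorname{tr}(\tilde W^2\tilde\Gamma)\le\|\tilde W\|_2\,g\le\frac{6\eta^2}t.\tag{8}$$

*The obstruction.* We claim that for every $\theta$ and $a\ge2$,
$$1\le2\,e_a^\top\tilde W(\theta)e_a+\int_0^\pi\big(4\|\partial_a\tilde W\|+2\|\tilde WM_a\|+\|\partial_aW\|\big)(\theta+\tau e_a)\,d\tau.\tag{9}$$
We may assume that $e_a^\top\tilde W(\theta)e_a<1/2$. Parametrize the line $\theta+se_a$ by $s$, and put
$$M_0=M(0),\qquad X=M(s)-M_0,\qquad P(s)=I+XM_0^\top.$$
Then $\det P(0)=1$. By (4),
$$\det P(\pi)=\det(I-2e_ae_a^\top M_0M_0^\top)=2e_a^\top\tilde W(0)e_a-1<0.$$
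So $P(s)$ is singular for some $s\in(0,\pi)$, and there $\|P^\top P-I\|\ge1$. Substituting $X^\top X=W(0)-W(s)-M_0^\top X-X^\top M_0$ gives
$$P^\top P-I=\tilde W(0)XM_0^\top+M_0X^\top\tilde W(0)+M_0\big(W(0)-W(s)\big)M_0^\top.$$
Hence $1\le2\|\tilde W(0)X\|+\int_0^\pi\|\partial_aW\|$. Integrating the derivative of $\tau\mapsto\tilde W(\tau)(M(s)-M(\tau))$ over $[0,s]$ gives
$$\|\tilde W(0)X\|\le\int_0^\pi\big(2\|\partial_a\tilde W\|+\|\tilde WM_a\|\big).$$
This proves (9).

Take the $L^2$ norm of (9) over $\theta$ and $a$. By (7) and (8),
$$\sqrt{k-1}\le4\eta+\pi(16+2\sqrt6+4)\,\eta/\sqrt t\le83\,\eta/\sqrt t.\qquad∎$$

By (5) and the lemma,
$$\frac{\mathcal N(t)}t-\frac{\mathcal N(2t)}{2t}=\frac{\|R-e^{t\Delta}R\|_2^2}t\ge\frac{k-1}{83^2}.$$
Summing over $t=2^i\varepsilon^2/2\le1$, $i\ge0$, gives $\mathcal N\gtrsim k\varepsilon^2\log(1/\varepsilon)$.

**Step 2: The Term $\varepsilon/\sqrt k$.** If $\varepsilon\sqrt k\ge1$, Step 1 covers this term. Otherwise let $n=\lceil1/(\varepsilon\sqrt k)\rceil$ and $\xi=(\pi/n)e_a$, with $a$ uniform in $\{2,\dots,k\}$. By (4), $\det R$ changes sign in at least one step of the sequence $\theta,\theta+\xi,\dots,\theta+n\xi$. Orthogonal matrices with opposite determinants are at distance at least $2$, because their quotient has eigenvalue $-1$. So (6), with $C=2\pi^2$, gives $\mathcal N\gtrsim1/n\gtrsim\varepsilon\sqrt k$.

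**Step 3: The Bandwidth Term.** The next lemma shows that a sign change must either jump or be carried through the surrounding window. Let $\Pi_J$ be the coordinate projection onto $J$.

**Lemma A.4.** *Let $b,n\ge1$ and $I_a=[a-2bn,a+2bn]\subseteq[k]$. If $R_0,\dots,R_n$ are orthogonal matrices of bandwidth $b$ with $R_n=\Lambda_aR_0$, then*
$$\sum_{j<n}\|\Pi_{I_a}(R_{j+1}-R_j)\|^2\ge\tfrac14.$$

*Proof.* Suppose the sum is smaller. The matrices $Q_j=R_jR_0^\top$ have bandwidth $2b$ and run from $I$ to $\Lambda_a$. Let $J_i=[a-2bi,a+2bi]$. One of the $n$ disjoint shells $T=J_i\setminus J_{i-1}$ satisfies
$$\sum_j\|\Pi_T(Q_{j+1}-Q_j)\|^2<\frac1{4n}.$$
By Cauchy–Schwarz, $\|\Pi_T(Q_j-I)\|<1/2$ for all $j$.

Let $B_j$ be the $J_i\times J_i$ block of $Q_j$, and let $C_j$ be its $J_i\times J_i^c$ block. The nonzero rows of $C_j$ lie in $T$, so $\|C_j\|<1/2$. Since $B_jB_j^\top=I-C_jC_j^\top$, all singular values of $B_j$ exceed $\sqrt3/2$. Also $\|B_{j+1}-B_j\|<1/2$. The segment from $B_j$ to $B_{j+1}$ therefore consists of invertible matrices. This contradicts $\det B_0=1$ and $\det B_n=-1$. ∎

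If $b\varepsilon^2\ge1$, then $\varepsilon^{4/3}b^{-1/3}\le\varepsilon^2$ and Step 1 suffices. Otherwise put $n=\lceil(b\varepsilon^2)^{-1/3}\rceil$ and $r=4bn+1$. If $k<2r$, then $\varepsilon/\sqrt k\gtrsim\varepsilon^{4/3}b^{-1/3}$ and Step 2 suffices.

So assume $k\ge2r$. At least $k/2$ ranks $a$ satisfy $I_a\subseteq[k]$. Let $\mathcal C$ consist of those in a uniformly random residue class modulo $r$. Their windows are disjoint. With independent uniform signs $\chi_a$, put
$$\xi=\frac\pi{2n}\sum_{a\in\mathcal C}\chi_ae_a,\qquad\text{so that}\qquad\mathbb E\xi\xi^\top\preceq\frac{\pi^2}{4n^2r}I\preceq\varepsilon^2I.$$
Condition on $\mathcal C$ and take $a\in\mathcal C$. Flipping $\chi_a$ preserves the law of $\xi$ and moves it by $\pm(\pi/n)e_a$. Lemma A.4, translation invariance and the triangle inequality give
$$\frac1{4n}\le\mathbb E\big\|\Pi_{I_a}\big(R(\theta+\tfrac\pi ne_a)-R(\theta)\big)\big\|^2\le4\,\mathbb E\big\|\Pi_{I_a}\big(R(\theta+\xi)-R(\theta)\big)\big\|^2.$$
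Sum over $a\in\mathcal C$, average over $\mathcal C$, and apply (6). We obtain
$$\mathcal N\ge\frac k{128\,rn}\gtrsim k\,\varepsilon^{4/3}b^{-1/3}.$$

**Step 4: Bandwidth Zero.** Let $n=\lceil\pi/\varepsilon\rceil$ and $\xi=(\pi/n)\sum_{a\ge2}\chi_ae_a$. Over $n$ steps of $\xi$, each of the last $k-1$ diagonal entries of $R$ changes sign. By (6), $\mathcal N\ge(k-1)/n\gtrsim k\varepsilon$.

**Step 5: Returning to $\Phi$.** Let primes denote evaluation at $\theta+\varepsilon Z$. We have
$$\|R-R'\|\le\|\Phi-\Phi'\|+\|F-F'\|,\qquad\mathbb E\|F-F'\|^2\le(k-1)\varepsilon^2.$$
Moreover,
$$\mathbb E\|\Phi-\Phi'\|^2\ge\mathbb E\|(I-FF^\top)F'\|^2=\sum_{a\ge2}\mathbb E\sin^2(\varepsilon Z_a)\ge(k-1)\varepsilon^2/2.$$
Hence $\mathcal N\lesssim\mathbb E\|\Phi-\Phi'\|^2$. Averaging over the seed proves the first assertion.

Finally, suppose the rule has worst-case error $\rho$ in the sense of Definition 4.2. Divide the segment from $\theta$ to $\theta+\varepsilon Z$ into $\lceil|Z|/\sqrt k\rceil$ equal pieces. The frames at the ends of each piece are at distance $d\le\varepsilon$. Minkowski's inequality over the seed gives
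$$\mathbb E\|\Phi-\Phi'\|^2\le k\rho\,\mathbb E\big(1+|Z|/\sqrt k\big)^2\le4k\rho.$$
The same lower bounds therefore hold for $\rho_b(\varepsilon)$. ∎
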